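# Adaptive Tube MPC: Exponential Input-to-State Stability Whenever Constrained Regulation Is Strictly Feasible

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive tube model predictive control (MPC) scheme is developed for discrete-time linear systems with measured state, polytopic constraints, bounded disturbances, and constant parameters in a known polytope of stabilizable pairs. Suppose that some causal controller meets the constraints with a positive margin in the constraint and disturbance sets, applies no input at a zero initial state, and brings the state and input to zero once the disturbance stops. The proposed scheme is then recursively feasible from the same compact set of initial states. It is also exponentially input-to-state stable with respect to the realized disturbance, with any decay factor above the supremum of the moduli of the uncontrollable eigenvalues. No common gain, common invariant set, smallness condition or persistent excitation is assumed. The usual terminal condition is replaced by a finite graph of polytopes labelled with parameter sets. Up to the margin, the existence of such a graph is necessary and sufficient, and a finite procedure either constructs one or excludes all controllers with a given margin. The graph can be exponentially large. Once a path in it is selected, the online problem is a quadratic program.

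## 1 Introduction

Model predictive control (MPC) enforces hard constraints by solving a constrained optimal control problem (COCP) at each sampling instant. When the model is inexact, tube methods surround the prediction with sets that contain the true trajectory [3,4]. Adaptive tube methods also use measurements to shrink the set of possible models. A basic question is which uncertain plants can be stabilized in this way without violating the constraints.

Most guarantees require a single controller that is already robust for the whole initial uncertainty set. The schemes in [5,6,7] assume a common quadratically stabilizing gain. Under this assumption, [5] proves a finite $\ell_2$ gain, with an additional term in the initial parameter error. The scheme in [8] uses a robust control invariant set. The dual scheme in [9] predicts future set-membership updates but retains a common contractive set. Köhler [10] admits arbitrarily large uncertainty for open-loop stable plants, and sufficiently small uncertainty otherwise, with soft state constraints.

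Dey and Bhasin [1] remove common quadratic stabilizability by designing the terminal ingredients for the current estimate, and they treat output feedback in [2]. Theorems 1 and 2 of [1] give recursive feasibility and the cost estimate $J^*_{t+1}\le(1-\gamma_2)J^*_t+\gamma_3$. Two limitations remain. First, their terminal set absorbs the entire model error, so one linear gain must still stabilize every admissible plant (Proposition 1 below). Second, $\gamma_3$ is determined by the uncertainty and constraint sets and does not vanish with the actual disturbance.

In this work, the terminal condition is replaced by a graph of polytopes. Each polytope is labelled with the parameters for which it may be used, and an edge records that arrival in the next polytope rules out all parameters outside its label. The graph protects against the full uncertainty. Inside it, the COCP plans a thin tube for the current estimate. Whenever the plant leaves this tube, either the estimate improves by a fixed amount or the disturbance was large.

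Several ingredients have earlier sources. Transition systems over states and sets of parameter cells were introduced by Sadraddini and Belta [11], whose method is complete for finite systems but may be conservative for continuous ones. Obtaining completeness of an abstraction from a robustness margin is an idea of Liu [12], and graph-indexed invariant sets appear in [13]. Miller [14] showed that the original projection algorithm gives exponential stability and convolution bounds for unconstrained plants. We combine that estimator with a classical dead zone [15], a count of prediction mistakes in the spirit of [16], and a variable-horizon dual-mode controller [17].

The contributions are twofold.

1. Under a condition on the graph, the scheme is recursively feasible and exponentially input-to-state stable, with no offset (Theorems 1 and 2). The condition holds under the hypotheses of [1] with a polytopic terminal set, without loss of feasible initial states. It also holds for plants with no common gain and no robust control invariant set.
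2. The condition holds whenever any causal controller solves the regulation problem with a positive margin, in the sense of Definition 1 (Theorems 3 and 4). Up to that margin, the hypothesis cannot be weakened for any control method. The infimum of the attainable decay factors is the same as with known parameters.

We are not aware of an earlier converse result of this kind for adaptive MPC.

*Notations:* The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference. Products of sets are taken over all pairs of elements. Polytopes are compact and convex, and $\mathbb B$ is the unit cube $\{z:\|z\|_\infty\le1\}$ of the appropriate dimension. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_P^2=x^\top Px$. For $\theta=[A\ B]$ and $g=(x,u)$ we write $\theta g=Ax+Bu$.

## 2 Problem Statement

Consider the plant

$$x_{t+1}=\psi g_t+d_t,\qquad g_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,\tag{1}$$

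subject to

$$g_t\in\mathbb Y\triangleq\mathbb X\times\mathbb U\qquad\forall t\ge0.\tag{2}$$

The state is measured and $d_t\in\mathbb D$. The polytopes $\mathbb X$, $\mathbb U$ and $\mathbb D$ contain the origin in their interiors. The constant parameter $\psi=[A\ B]$ lies in a known polytope $\Psi$, each element of which is stabilizable. This is the setting of [1]. The initial state belongs to a given nonempty compact set $\mathbb X_{\rm in}$.

The *objective* is to enforce (2) together with

$$\|g_t\|\le c\max\Big\{\lambda^t\|x_0\|,\ \max_{0\le i<t}\lambda^{t-1-i}\|d_i\|\Big\}\qquad\forall t\ge0,\tag{3}$$

where $\lambda\in(0,1)$ and $c$ do not depend on $x_0$, $\psi$ or the disturbance sequence. This is exponential input-to-state stability (ISS) with a linear gain. It implies a finite $\ell_2$ gain, and exponential stability when $d_t\equiv0$.

Let $\lambda^*$ be the supremum of the moduli of the uncontrollable eigenvalues of the pairs in $\Psi$, with $\lambda^*=0$ if there are none. A single disturbance pulse can excite any such mode. Hence (3) is impossible for $\lambda<\lambda^*$, even if $\psi$ is known.

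We compare the scheme with all controllers that meet a much weaker requirement.

**Definition 1.** A causal controller $u_t=\pi_t(x_0,\dots,x_t)$ is a *regulator with margin* $\epsilon\ge0$ if, for all $x_0\in\mathbb X_{\rm in}$, $\psi\in\Psi$ and sequences $d_t\in\mathbb D\oplus\epsilon\mathbb B$:

- (R0) $u_0=0$ if $x_0=0$;
- (R1) $g_t\oplus\epsilon\mathbb B\subseteq\mathbb Y$ for all $t$;
- (R2) $g_t\to0$ if $d_t=0$ for all large $t$.

No continuity, uniformity or rate of convergence is required. Both (R0) and (R2) follow from (3).

## 3 COCP components without adaptation

### 3.1 Local gains

A *gain schedule with rate* $\lambda_0\in(0,1)$ is a family $(P_\theta,K_\theta)_{\theta\in\Psi}$, with $P_\theta\succ0$, for which there are constants $a,b$ such that, with $|x|_\theta\triangleq\|x\|_{P_\theta}$,

$$|\theta(x,K_\theta x)|_\theta\le\lambda_0|x|_\theta,\qquad \|(x,K_\theta x)\|\le a|x|_\theta,\qquad |x|_\theta\le b\|x\|\tag{4}$$

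for all $x$ and all $\theta\in\Psi$. Fix weights $Q,R\succ0$.

**Lemma 1.** *We have $\lambda^*<1$, and a gain schedule exists for every rate $\lambda_0\in(\lambda^*,1)$.*

*Proof:* Take the Riccati solutions and optimal gains for $Q,R$. A gain that stabilizes one pair stabilizes nearby pairs with locally bounded cost, and that cost bounds the optimal one. By compactness, $P_\theta\preceq b^2I$ for some $b$. The identity

$$P_\theta=(A+BK_\theta)^\top P_\theta(A+BK_\theta)+Q+K_\theta^\top RK_\theta\tag{5}$$

then gives (4) with the factor $(1-\lambda_{\min}(Q)/b^2)^{1/2}<1$. Feedback does not move uncontrollable eigenvalues, so $\lambda^*<1$. For $\lambda_0>\lambda^*$, the pairs $\theta/\lambda_0$ form a compact set of stabilizable pairs. Applying the same argument to them gives (4) with rate $\lambda_0$. ∎

### 3.2 Labelled sets and the terminal condition

Fix a gain schedule and a finite set $\mathcal Q$ of *nodes*. Each node $q$ carries a nonempty polytope $\mathbb G_q\subseteq\mathbb Y$ and a nonempty compact *label* $\Theta_q\subseteq\Psi$. Let $\mathbb X_q$ be the projection of $\mathbb G_q$ onto the state space. We write $q\to p$, and call $p$ a *successor* of $q$, if

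$$\theta\in\Theta_q\ \text{ and }\ (\theta\mathbb G_q\oplus\mathbb D)\cap\mathbb X_p\neq\emptyset\quad\Longrightarrow\quad\theta\in\Theta_p.\tag{6}$$

This holds whenever $\Theta_q\subseteq\Theta_p$. In particular, $q\to q$.

A node is *initial* if $\Theta_q=\Psi$. It is *terminal* if, for some $r>0$,

$$(x,K_\theta x)\in\mathbb G_q\qquad\text{whenever }\theta\in\Psi,\ |x|_\theta\le r.\tag{7}$$

By (4), every node with $0\in\operatorname{int}\mathbb G_q$ is terminal. We fix one $r$ that serves all terminal nodes.

**Assumption 1.** The nodes have the following properties.

(i) The sets $\mathbb X_q$ of the initial nodes cover $\mathbb X_{\rm in}$. If $0\in\mathbb X_{\rm in}$, some initial node is terminal.

(ii) For every $q$, $\ \Theta_q\mathbb G_q\oplus\mathbb D\subseteq\bigcup_{q\to p}\mathbb X_p$.

(iii) For every $q$, $\theta\in\Theta_q$ and $x\in\mathbb X_q$, there are a path $q=p_0\to p_1\to\cdots$ and points $\bar g_i=(\bar x_i,\bar u_i)\in\mathbb G_{p_i}$ with $\bar x_0=x$, $\bar x_{i+1}=\theta\bar g_i$ and $\bar x_i\to0$. Moreover, $\bar x_i\in\operatorname{int}\mathbb X_{p_i}$ for $i\ge1$, and $p_i$ is terminal for all large $i$.

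Condition (ii) is an invariance property that accounts for future learning. Condition (iii) concerns one known, disturbance-free plant at a time.

Call $\mathbb C\subseteq\mathbb X$ *robust control invariant* (RCI) if each $x\in\mathbb C$ has an input $u\in\mathbb U$ with $\Psi(x,u)\oplus\mathbb D\subseteq\mathbb C$. For an initial estimate $\hat\psi_0=[\hat A_0\ \hat B_0]$, Assumption 1 of [1] supplies a gain $K$ and a terminal set $\Omega$, with $0\in\operatorname{int}\Omega$, such that

$$\Omega\subseteq\mathbb X,\qquad K\Omega\subseteq\mathbb U,\qquad(\hat A_0+\hat B_0K)\Omega\oplus\mathbb W_0\subseteq\Omega,\tag{8}$$

where $\mathbb W_0\supseteq(\Psi-\hat\psi_0)\mathbb Y\oplus\mathbb D$.

**Proposition 1.** *(a) If $\mathbb C$ is an RCI polytope and $\mathbb D\subset\operatorname{int}\mathbb C$, then Assumption 1 holds with one node and $\mathbb X_{\rm in}=\mathbb C$, for every gain schedule.*

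*(b) If (8) holds with a polytope $\Omega$, then $K$ stabilizes every pair in $\Psi$. Assumption 1 holds with one node, the gains $K_\theta\equiv K$, and a set $\mathbb X_{\rm in}$ containing all states at which the initial COCP of [1] is feasible.*

*Proof:* We use the standard contraction argument for invariant sets [18]. Let $\mathbb C\supseteq\mathbb D$ be an RCI polytope. Take one node with label $\Psi$ and

$$\mathbb G=\{(x,u)\in\mathbb C\times\mathbb U:\ \Psi(x,u)\oplus\mathbb D\subseteq\mathbb C\}.$$

This polytope contains the origin, projects onto $\mathbb C$, and satisfies (ii). Since $0\in\operatorname{int}\mathbb D$, there is $\gamma\in(0,1)$ with $\mathbb C\ominus\mathbb D\subseteq\gamma\mathbb C$. For $0<s\le1$, each $x\in s\mathbb C$ has an input with $(x,u)\in s\mathbb G\subseteq\mathbb G$, and then $\theta(x,u)\in\gamma s\mathbb C$. Thus (i) and (iii) hold as soon as the node is terminal. In case (a) it is terminal because $0\in\operatorname{int}\mathbb G$.

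In case (b), (8) gives $(A+BK)\Omega\oplus\mathbb D\subseteq\Omega$ for every $[A\ B]\in\Psi$. Hence all the matrices $A+BK$ contract $\Omega$ by a common factor below one and are Schur. The solutions of (5) with $K_\theta\equiv K$ are continuous in $\theta$, hence bounded, and they form a gain schedule.

Put $\mathbb C_0=\Omega$. Let $\mathbb C_{i+1}$ consist of those $x\in\mathbb X$ for which some $u\in\mathbb U$ gives $\Psi(x,u)\oplus\mathbb D\subseteq\mathbb C_i$. These sets are increasing RCI polytopes containing $\mathbb D$. In a feasible tube of [1] with horizon $N_0$, the tightening at each step contains all model errors and disturbances on that section. By backward induction, section $i$ lies in $\mathbb C_{N_0-i}$. Take $\mathbb C=\mathbb X_{\rm in}=\mathbb C_{N_0}$. The node is terminal because $(x,Kx)\in\mathbb G$ for all $x\in\Omega$. ∎

### 3.3 Homothetic tube parameterization

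Let $\mathbb S$ be any polytope with $0\in\operatorname{int}\mathbb S$ and vertices $s^{[1]},\dots,s^{[M]}$. As in [3,4], the tube sections and their vertices are

$$\mathbb T_i=\alpha_i\oplus\beta_i\mathbb S,\qquad z_i^{[j]}=\alpha_i+\beta_is^{[j]},\qquad\beta_i\ge0,\tag{9}$$

and each vertex has an input $v_i^{[j]}$. Choose a polytope $\mathbb X_{TS}\subseteq\{x:\|x\|\le r/b\}$ with the origin in its interior. Neither $\mathbb S$ nor $\mathbb X_{TS}$ needs to be invariant.

## 4 Adaptive tube MPC framework

### 4.1 Parameter learning and set refinement

Start from $\Psi_0=\Psi$ and any $\hat\psi_0\in\Psi$. The uncertainty set is refined as in [1,5]:

$$\Psi_{t+1}=\{\theta\in\Psi_t:\ x_{t+1}-\theta g_t\in\mathbb D\}.\tag{10}$$

Let $\bar\nu=\max_{g\in\mathbb Y}\|g\|$. Choose $\kappa>0$ so that $\eta\triangleq\kappa\bar\nu$ satisfies $\eta\mathbb B\subseteq\mathbb D$. At each step the controller supplies a scale $\nu_t$ with $\|g_t\|\le\nu_t\le\bar\nu$. With $e_t=x_{t+1}-\hat\psi_tg_t$, set

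$$\hat\psi_{t+1}=\begin{cases}\hat\psi_t,&\|e_t\|\le\kappa\nu_t,\\[2pt]\Pi_{\Psi_{t+1}}\big(\hat\psi_t+e_tg_t^\top/\|g_t\|^2\big),&\text{otherwise.}\end{cases}\tag{11}$$

Here $\Pi$ is the Frobenius projection, and the fraction is read as zero when $g_t=0$. The second case is called an *update*. Write $\tilde\psi_t=\psi-\hat\psi_t$.

**Lemma 2.** *Both $\psi$ and $\hat\psi_t$ belong to $\Psi_t$. If an update occurs at step $t$ and $\|d_t\|\le\kappa\nu_t/4$, then*

$$\|\tilde\psi_{t+1}\|_F^2\le\|\tilde\psi_t\|_F^2-\kappa^2/2.$$

*Proof:* The true parameter always passes the test in (10). Without an update, $e_t\in\eta\mathbb B\subseteq\mathbb D$, so $\hat\psi_t$ passes it too. An update projects into $\Psi_{t+1}$. This proves the first claim by induction.

For the second claim, $\tilde\psi_tg_t=e_t-d_t\ne0$, so $g_t\neq0$. Projection onto a convex set containing $\psi$ does not increase the distance to $\psi$. Expanding the square therefore gives

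$$\|\tilde\psi_{t+1}\|_F^2\le\|\tilde\psi_t\|_F^2-\frac{\|e_t\|^2-2e_t^\top d_t}{\|g_t\|^2}.$$

The numerator is at least $\|e_t\|(\|e_t\|-2\|d_t\|)\ge\kappa^2\nu_t^2/2$, and the denominator is at most $\nu_t^2$. ∎

### 4.2 Reformulated COCP with adaptation

A *route* of length $k\ge1$ is a path $\mathbf p=(p_0\to\dots\to p_k)$ whose last node is terminal. For a state $x$, a model $\theta$ and a route $\mathbf p$, the COCP has the variables $u$, $\alpha_i$, $\beta_i$, $v_i^{[j]}$ and reads

$$\mathbb P(x,\theta,\mathbf p):\quad\min\ \sum_{j=1}^M\Big(\sum_{i=0}^{k-1}\big(\|z_i^{[j]}\|_Q^2+\|v_i^{[j]}\|_R^2\big)+\|z_k^{[j]}\|_{P_\theta}^2\Big)$$

subject to (9) and, for all $j$ and $0\le i<k$,

$$\begin{aligned}
&\alpha_0=x,\quad\beta_0=0,\quad v_0^{[j]}=u,&&\text{(12a)}\\
&(z_i^{[j]},v_i^{[j]})\in\mathbb G_{p_i},&&\text{(12b)}\\
&\theta(z_i^{[j]},v_i^{[j]})\in\mathbb T_{i+1}\ominus\eta\mathbb B,&&\text{(12c)}\\
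&\mathbb T_k\subseteq\mathbb X_{TS}.&&\text{(12d)}
\end{aligned}$$

This is a convex quadratic program. The tightening in (12c) covers only the dead zone of the estimator. Larger prediction errors are handled through (12b) and Assumption 1(ii).

**Lemma 3.** *Under Assumption 1, there are an integer $N$ and $\bar\eta>0$ with the following property. For all $\eta\le\bar\eta$, $q\in\mathcal Q$, $\theta\in\Theta_q$ and $x\in\mathbb X_q$, some route of length at most $N$ starting at $q$ makes $\mathbb P(x,\theta,\mathbf p)$ feasible.*

*Proof:* Hoffman's bound [19] states that the distance to the solution set of a consistent system $Fv\le f$ is at most a constant, depending only on $F$, times the norm of the constraint violation. Since there are finitely many nodes, it gives a constant $H$ with this property: if $(x,u)\in\mathbb G_p$ and $z\in\mathbb X_p$, then some $v$ satisfies

$$(z,v)\in\mathbb G_p,\qquad\|(z,v)-(x,u)\|\le H\|z-x\|.\tag{13}$$

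Fix $q$ and $(\bar\theta,\bar x_0)\in\Theta_q\times\mathbb X_q$, and take the path and trajectory of Assumption 1(iii). Choose $k\ge1$ with $p_k$ terminal and $\bar x_k\in\operatorname{int}\mathbb X_{TS}$. Choose $\Gamma>0$ such that $\bar\theta\zeta\in\frac\Gamma2\mathbb S$ whenever $\|\zeta\|\le H\max_j\|s^{[j]}\|$.

For $1\le i\le k$, put $\alpha_i=\bar x_i$ and $\beta_i=\beta\Gamma^i$. If $\beta>0$ is small, then $\mathbb T_i\subseteq\mathbb X_{p_i}$ for $1\le i<k$, and (12d) holds. For $1\le i<k$, select $v_i^{[j]}$ by applying (13) to $\bar g_i$ and $z_i^{[j]}$. Then (12b) holds, and

$$\bar\theta(z_i^{[j]},v_i^{[j]})\in\bar x_{i+1}\oplus\tfrac12\beta_{i+1}\mathbb S\subset\operatorname{int}\mathbb T_{i+1}.$$

Also $\bar\theta\bar g_0=\bar x_1\in\operatorname{int}\mathbb T_1$.

For $x\in\mathbb X_q$ near $\bar x_0$, (13) gives an input $u$ with $(x,u)\in\mathbb G_q$ near $\bar g_0$. The finitely many interior inclusions above persist under small perturbations. Thus the same route and sections are feasible for all $(\theta,x)$ in a relative neighbourhood of $(\bar\theta,\bar x_0)$ and all small $\eta$. Cover each compact set $\Theta_q\times\mathbb X_q$ by finitely many such neighbourhoods. Take the largest of the lengths and the smallest of the bounds on $\eta$. ∎

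Given a desired rate $\lambda\in(\lambda_0,1)$, choose $\kappa>0$ so small that

$$\eta=\kappa\bar\nu\le\bar\eta,\qquad\eta\mathbb B\subseteq\mathbb D,\qquad\lambda_0+ab\kappa\le\lambda.\tag{14}$$

**Algorithm 1 (Adaptive tube MPC).** Let $\mathcal N_0$ be the set of initial nodes. For $t\ge1$, let $\mathcal N_t$ be the set of successors of $q_{t-1}$. At each time $t$, proceed as follows.

1. *Terminal step.* If $|x_t|_{\hat\psi_t}\le r$ and $\mathcal N_t$ contains a terminal node, let $q_t$ be such a node. Set $k_t=0$, $u_t=K_{\hat\psi_t}x_t$ and $\nu_t=\|g_t\|$. Go to Step 3.
2. *Tube step.* Set $N_t=k_{t-1}-1$ if step $t-1$ was a tube step without an update, and $N_t=N$ otherwise. Select a route $\mathbf p$ that starts in $\mathcal N_t$, has length $k_t\le N_t$, and makes $\mathbb P(x_t,\hat\psi_t,\mathbf p)$ feasible. Solve this COCP and set $u_t=u^*$, $q_t=p_0$ and $\nu_t=\bar\nu$.
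3. Apply $u_t$, measure $x_{t+1}$, and evaluate (10) and (11).

All selections may follow any fixed rule.

**Remark 1.** The proofs below show that a search over routes is needed only at $t=0$ and after an update. At other tube steps, the tail of the previous route is available. With one node, the search is only over the horizon length. Stability comes from the deadline $N_t$, so the cost function can be changed freely.

### 4.3 Recursive Feasibility and Stability Analysis

**Theorem 1.** *Suppose Assumption 1 and (14) hold. For all $x_0\in\mathbb X_{\rm in}$, $\psi,\hat\psi_0\in\Psi$ and $d_t\in\mathbb D$, Algorithm 1 is feasible at every time, and*

$$g_t\in\mathbb G_{q_t}\subseteq\mathbb Y,\qquad\Psi_t\subseteq\Theta_{q_t}.\tag{15}$$

*Proof:* Assume that the claim holds at all times before $t$. Then $\psi,\hat\psi_t\in\Psi_t$ by Lemma 2. We first show that

$$p\in\mathcal N_t,\ \ x_t\in\mathbb X_p\quad\Longrightarrow\quad\Psi_t\subseteq\Theta_p.\tag{16}$$

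At $t=0$ this is the definition of an initial node. For $t\ge1$, each $\theta\in\Psi_t$ lies in $\Theta_{q_{t-1}}$ and satisfies $x_t\in\theta\mathbb G_{q_{t-1}}\oplus\mathbb D$. So (16) follows from (6).

A terminal step is always executable. For a tube step, there are two cases.

(a) *$N_t=N$.* Assumption 1(i) or (ii) gives $p\in\mathcal N_t$ with $x_t\in\mathbb X_p$. By (16), $\hat\psi_t\in\Theta_p$. Lemma 3 supplies a feasible route.

(b) *Step $t-1$ was a tube step without an update.* Then $\hat\psi_t=\hat\psi_{t-1}$ and $e_{t-1}\in\eta\mathbb B$. In the previous solution, $x_t\in\mathbb T_1$ by (12c), and $p_1\in\mathcal N_t$. If $k_{t-1}=1$, then $p_1$ is terminal and $x_t\in\mathbb X_{TS}$, so a terminal step would have been taken. Hence $k_{t-1}\ge2$.

Write $x_t=\sum_j\tau_jz_1^{[j]}$ as a convex combination and put $u=\sum_j\tau_jv_1^{[j]}$. By convexity, $(x_t,u)\in\mathbb G_{p_1}$ and $\hat\psi_t(x_t,u)\in\mathbb T_2\ominus\eta\mathbb B$. This input and the remaining sections are feasible for the route $(p_1,\dots,p_{k_{t-1}})$, whose length is $N_t$.

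In every case, (7) or (12b) gives $g_t\in\mathbb G_{q_t}$. Then (16) gives the second part of (15). ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, the closed loop satisfies (3) with the rate $\lambda$ in (14). The constant $c$ is independent of $x_0$, $\psi$, $\hat\psi_0$ and the disturbance sequence.*

*Proof:* Define

$$W_t=\begin{cases}|x_t|_{\hat\psi_t},&k_t=0,\\ r\lambda^{-k_t},&k_t\ge1.\end{cases}$$

In both modes, $W_t\le r\lambda^{-k_t}\le\bar W\triangleq r\lambda^{-N}$. By (4),

$$\|g_t\|\le\nu_t\le c_1W_t,\qquad c_1\triangleq\max\{a,\bar\nu/r\}.\tag{17}$$

If $\mathcal N_t$ contains a terminal node, then either $k_t=0$ or $r<|x_t|_{\hat\psi_t}$. In both cases,

$$W_t\le b\lambda^{-N}\|x_t\|.\tag{18}$$

After a terminal step, (18) applies at time $t+1$ because $q_t\to q_t$. Moreover, $\|x_{t+1}\|\le\|\psi\|\nu_t+\|d_t\|$, where $\|\psi\|$ is the spectral norm. After a tube step, $W_{t+1}\le(\bar W/\bar\nu)\nu_t$. Hence a constant $c_2$, uniform over $\Psi$, satisfies

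$$W_{t+1}\le c_2(\nu_t+\|d_t\|)\qquad\forall t\ge0.\tag{19}$$

Choose $\mu\ge0$ with $c_1c_2(1+\kappa/4)e^{-\mu\kappa^2/2}\le\lambda$, and use the Lyapunov function

$$V_t=W_t\exp\big(\mu\|\tilde\psi_t\|_F^2\big).$$

With $\Delta$ the Frobenius diameter of $\Psi$ and $E=e^{\mu\Delta^2}$, we have $W_t\le V_t\le EW_t$. Three situations arise.

(a) *No update occurs.* The exponential factor is unchanged. After a tube step, $k_{t+1}\le k_t-1$, so $W_{t+1}\le\lambda W_t$. After a terminal step, (4) and (14) give

$$|x_{t+1}|_{\hat\psi_t}\le\lambda_0|x_t|_{\hat\psi_t}+b\kappa\|g_t\|\le\lambda|x_t|_{\hat\psi_t}\le r.$$

The next step is then terminal too, and again $W_{t+1}\le\lambda W_t$. Thus $V_{t+1}\le\lambda V_t$.

(b) *An update occurs and $\|d_t\|\le\kappa\nu_t/4$.* By (17) and (19), $W_{t+1}\le c_1c_2(1+\kappa/4)W_t$. Lemma 2 and the choice of $\mu$ give $V_{t+1}\le\lambda V_t$.

(c) *An update occurs and $\|d_t\|>\kappa\nu_t/4$.* By (19), $V_{t+1}\le Ec_2(1+4/\kappa)\|d_t\|$.

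At every step, therefore,

$$V_{t+1}\le\max\big\{\lambda V_t,\ Ec_2(1+4/\kappa)\|d_t\|\big\}.\tag{20}$$

If $0\in\mathbb X_{\rm in}$, then (18) holds at $t=0$ by Assumption 1(i). Otherwise, $W_0\le\bar W\|x_0\|/\operatorname{dist}(0,\mathbb X_{\rm in})$. In both cases $V_0$ is at most a constant times $\|x_0\|$. Iterating (20) and using (17) proves (3). ∎

### 4.4 Construction of the graph and necessity

Fix $\epsilon>0$ and any gain schedule. The following construction uses only these and the problem data. Let $L=\max_{\theta\in\Psi}\|\theta\|_\infty$, in the induced norm, and put

$$\rho=\frac{\epsilon}{2(L+2)},\qquad C=\frac{ab\sqrt n\,(L+2)}{1-\lambda_0},\qquad\delta=\frac{\rho}{2C}.$$

Since (4) implies $ab\ge1$, we have $\delta<\rho$.

A *lattice point* is a vector whose coordinates are integer multiples of $\delta$. Let $[\cdot]$ denote coordinatewise rounding to a nearest such multiple. Cover $\Psi$ by finitely many polytopes $\Psi^l\subseteq\Psi$, $l\in\mathcal J$, with points $\theta^l\in\Psi^l$ such that

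$$\|(\theta-\theta^l)g\|_\infty\le\delta\qquad\forall\theta\in\Psi^l,\ g\in\mathbb Y.\tag{21}$$

A *candidate* is a pair $q=(\omega,J)$, where $\omega$ is a lattice point with $\omega\oplus\rho\mathbb B\subseteq\mathbb Y$ and $\emptyset\ne J\subseteq\mathcal J$. It defines a node by

$$\mathbb G_q=\omega\oplus\rho\mathbb B,\qquad\Theta_q=\bigcup_{l\in J}\Psi^l.$$

For a lattice point $y\in\mathbb R^n$, let

$$J^+(q,y)=\{l\in J:\ y-\theta^l\omega\in\mathbb D\oplus\tfrac\epsilon2\mathbb B\}.\tag{22}$$

A *child of $q$ at $y$* is a candidate of the form $((y,v),J^+(q,y))$. The child *follows* $l\in J$ if $\|y-\theta^l\omega\|_\infty\le(L+1)\delta$. In that case $l\in J^+(q,y)$, since $(L+1)\delta\le\epsilon/2$.

A set of candidates is *closed* if each member $q=(\omega,J)$ satisfies two conditions.

- (C1) The set contains a child of $q$ at every $y$ with $J^+(q,y)\neq\emptyset$.
- (C2) For each $l\in J$, the set contains a finite chain from $q$ to a candidate with centre $0$, in which each element after the first is a child of its predecessor and follows $l$.

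There are finitely many candidates, and both conditions are finite checks. Start from all candidates and repeatedly delete those that violate (C1) or (C2). No member of a closed set is ever deleted, so the process ends with the largest closed set $\mathcal Q_\epsilon$.

The construction *succeeds* if $\mathcal Q_\epsilon$ contains a candidate of the form $(([x],v),\mathcal J)$ for every $x\in\mathbb X_{\rm in}$, and contains $(0,\mathcal J)$ when $0\in\mathbb X_{\rm in}$.

**Theorem 3.** *(a) If the construction succeeds, then $\mathcal Q_\epsilon$ satisfies Assumption 1. (b) If a regulator with margin $\epsilon$ exists, then the construction succeeds.*

*Proof:* (a) Candidates with centre $0$ are terminal, so success gives Assumption 1(i).

Let $q=(\omega,J)\in\mathcal Q_\epsilon$, $l\in J$, $\theta\in\Psi^l$, $g\in\mathbb G_q$ and $d\in\mathbb D$. If $\|\theta g+d-y\|_\infty\le\rho$, then (21) gives

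$$\|y-\theta^l\omega-d\|_\infty\le\rho+L\rho+\delta\le\epsilon/2,\tag{23}$$

so $l\in J^+(q,y)$. This shows that every child of $q$ is a successor in the sense of (6). Taking $y=[\theta g+d]$ and using (C1) proves Assumption 1(ii).

For (iii), let $\theta\in\Psi^l$ with $l\in J$, and let $x\in\mathbb X_q$. Choose $\bar g_0\in\mathbb G_q$ with state $x$ and put $\bar x_1=\theta\bar g_0$. By (23) and (C1), $q$ has a child $p_1\in\mathcal Q_\epsilon$ at $[\bar x_1]$ whose index set contains $l$. Continue from $p_1$ along the chain that (C2) provides for $l$, and then repeat its last node forever. The centres $\omega_i=(y_i,v_i)$ of this path satisfy

$$\|\theta\omega_i-y_{i+1}\|_\infty\le(L+2)\delta\qquad(i\ge1),$$

and $\omega_i=0$ for all large $i$.

For $i\ge1$, let $\xi_i=\bar x_i-y_i$, $\bar u_i=v_i+K_\theta\xi_i$ and $\bar x_{i+1}=\theta\bar g_i$. Then

$$\xi_{i+1}=\theta(\xi_i,K_\theta\xi_i)+(\theta\omega_i-y_{i+1}),\qquad\|\xi_1\|_\infty\le\delta.$$

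By (4) and induction, $|\xi_i|_\theta\le b\sqrt n(L+2)\delta/(1-\lambda_0)$. It follows that

$$\|\bar g_i-\omega_i\|_\infty\le a|\xi_i|_\theta\le C\delta=\rho/2,$$

so $\bar g_i\in\operatorname{int}\mathbb G_{p_i}$ for $i\ge1$. The forcing term is eventually zero, so $\xi_i\to0$ and $\bar x_i\to0$. This proves (iii).

(b) Let $\pi$ be a regulator with margin $\epsilon$. Call any finite sequence $(x_0,\dots,x_t)$ with $x_0\in\mathbb X_{\rm in}$ a *record*. Attach to it the inputs given by $\pi$, and use the formula (22) to define

$$\omega_i=[g_i],\qquad J_0=\mathcal J,\qquad J_{i+1}=J^+\big((\omega_i,J_i),[x_{i+1}]\big).$$

If $l\in J_t$, then for all $i<t$,

$$x_{i+1}-\theta^lg_i\in\mathbb D\oplus\big(\tfrac\epsilon2+(L+1)\delta\big)\mathbb B\subseteq\mathbb D\oplus\epsilon\mathbb B.$$

The record is therefore a closed-loop trajectory of the plant $\theta^l$, under disturbances allowed by Definition 1. By (R1) and $\rho+\delta\le\epsilon$, the pair $(\omega_t,J_t)$ is a candidate.

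Let $\mathcal Q_\pi$ be the set of candidates obtained from all records with $J_t\neq\emptyset$. Take a member and one record that produces it. Appending a lattice point $y$ with $J^+((\omega_t,J_t),y)\ne\emptyset$ produces a child at $y$ in $\mathcal Q_\pi$. This proves (C1).

For $l\in J_t$, extend the record instead by $x_{i+1}=\theta^lg_i$ for all $i\ge t$. Then $\|[x_{i+1}]-\theta^l\omega_i\|_\infty\le(L+1)\delta$, so the successive candidates are children that follow $l$. The extended record is a trajectory of $\theta^l$ whose disturbance has stopped. By (R2), $\omega_i=0$ for all large $i$, which proves (C2).

Thus $\mathcal Q_\pi$ is closed and is contained in $\mathcal Q_\epsilon$. The records with $t=0$, together with (R0), show that the construction succeeds. ∎

We can now state the main result. The *tightened data* are $\mathbb D\oplus\epsilon\mathbb B$ and $\mathbb Y\ominus\epsilon\mathbb B$, used in place of $\mathbb D$ and $\mathbb Y$. Here $\epsilon>0$ is small enough that the origin remains interior to the constraint set.

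**Theorem 4.** *In the setting of Section 2, the following statements are equivalent.*

*(a) A regulator with positive margin exists.*

*(b) For some $\epsilon>0$ and some gain schedule, Assumption 1 holds for the tightened data.*

*(c) For every $\lambda\in(\lambda^*,1)$, Algorithm 1 can be designed so that it is recursively feasible from $\mathbb X_{\rm in}$, is a regulator with positive margin, and satisfies (3) with rate $\lambda$.*

*Proof:* Assume (a). Margins can be decreased, so there is a regulator with margin $2\epsilon$ for every small $\epsilon>0$. It is a regulator with margin $\epsilon$ for the tightened data. By Theorem 3, Assumption 1 holds for those data with every gain schedule. This gives (b).

Given $\lambda\in(\lambda^*,1)$, take a schedule with rate $\lambda_0\in(\lambda^*,\lambda)$ from Lemma 1. Theorems 1 and 2, applied to the tightened data, give (R1) and (3). Since (3) implies (R0) and (R2), we obtain (c).

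The same application of Theorems 1 and 2 shows that (b) implies (a). Finally, (c) implies (a) because $\lambda^*<1$. ∎

The next corollary shows that the margin costs arbitrarily little.

**Corollary 1.** *Let $\mathbb X_{\rm in}$ be convex and contain the origin. If a regulator with margin zero exists for the constraint set $s\mathbb Y$, where $0<s<1$, then Theorem 4(c) holds for $\mathbb Y$.*

*Proof:* Let $\pi$ be that regulator and take $\sigma\in(1,1/s)$. By linearity, $u_t=\sigma\pi_t(x_0/\sigma,\dots,x_t/\sigma)$ is a regulator for the initial set $\sigma\mathbb X_{\rm in}\supseteq\mathbb X_{\rm in}$, the disturbance set $\sigma\mathbb D$ and the constraint set $\sigma s\mathbb Y$. The origin is interior to $\mathbb D$ and $\mathbb Y$, so this controller has a positive margin for the original data. ∎

For such initial sets, there is thus at most one scaling of the constraints at which a regulator exists but Theorem 4 supplies no MPC design.

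**Remark 2.** The general construction has $O(\delta^{-(n+m)}2^{|\mathcal J|})$ candidates, with $|\mathcal J|=O(\delta^{-\dim\Psi})$, and is not meant to be efficient. The constant $c$ in (3) can also be large, and it depends on the chosen rate. Theorems 1 and 2 apply to any graph satisfying Assumption 1, including the small ones of Proposition 1 and Section 5.1.

## 5 Numerical Examples

Both examples are verified by direct calculation.

### 5.1 A plant with no common gain

Consider

$$x_{t+1}=\vartheta x_t+u_t+d_t,\qquad|\vartheta|\le\tfrac54,\quad|d_t|\le1,$$

with constraints $|x_t|\le11$ and $|u_t|\le5$. The minimax peak for scalar plants of this type is studied in [20].

For every input, some $\vartheta$ and $d_t$ give $|x_{t+1}|\ge\frac54|x_t|+1$. Hence there is no common stabilizing gain and no nonempty RCI set, and (8) fails. The same inequality shows that no controller satisfies the constraints when $|x_0|>8$.

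Take $\mathbb X_{\rm in}=[-8,8]$ and the following seven nodes, where $s,\sigma,\tau\in\{-1,1\}$.

| Node | $\mathbb G_q$ | Label |
|---|---|---|
| $o$ | $x\in[-4,4],\ u\in[-2,2]$ | $\vartheta\in[-\frac54,\frac54]$ |
| $s$ | $sx\in[4,8],\ u=0$ | $\vartheta\in[-\frac54,\frac54]$ |
| $(\sigma,\tau)$ | $\sigma x\in[-1,11],\ u+\frac38\tau x\in[-\frac14,\frac14]$ | $\tau\vartheta\in[-\frac12,\frac54]$ |

The first three nodes are initial and cover $\mathbb X_{\rm in}$. Node $o$ and the four nodes $(\sigma,\tau)$ are terminal. Conditions (ii) and (iii) are checked as follows.

- From $o$, the next state lies in $[-8,8]$, which the initial nodes cover. For a known $\vartheta$ and no disturbance, the input $u=-\frac25\vartheta x$ contracts the state by the factor $\frac34$.
- From $(\sigma,\tau)$, we have $|x_{t+1}|\le\frac78\cdot11+\frac14+1<11$. The two nodes with the same $\tau$ cover this range. Without disturbance, the input $u=-\frac38\tau x$ contracts the state by the factor $\frac78$. Choosing $\sigma$ as the sign of the state keeps it in the interior.
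- From $s$, we have $|x_{t+1}|\le11$. If $\sigma x_{t+1}\ge-1$, then $s\sigma\vartheta|x_t|\ge-2$, so $s\sigma\vartheta\ge-\frac12$. Hence $s\to(\sigma,s\sigma)$ for both values of $\sigma$, and these two nodes cover $[-11,11]$. Without disturbance, $|x_{t+1}|\le10$, and the previous item applies with $\sigma$ the sign of $x_{t+1}$.

Here $\lambda^*=0$. Algorithm 1 therefore achieves (2) and (3) with any rate $\lambda\in(0,1)$, on the largest initial set that any controller can handle.

### 5.2 Constraint satisfaction does not imply regulation

This example shows that (R2) cannot be dropped from Definition 1. The state is $(y,z)$, the input is $(v,w)$, and

$$y_{t+1}=\vartheta v_t+d^1_t,\qquad z_{t+1}=\tfrac14\vartheta z_t+w_t+d^2_t,$$

with $|\vartheta|\le1$ and $|d^1_t|+|d^2_t|\le1$. The constraints are $|y|\le2$, $|z|\le\frac65$, $|v|\le\frac35$ and $|w|\le1$. Take $\mathbb X_{\rm in}=\{(1,0)\}$, so that (R0) is void.

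*The constraints can be met.* Let $\vartheta^c_t$ and $h_t$ be the midpoint and half-width of the interval of unfalsified parameters. Apply $v_t=\frac12$ and $w_t=-\frac14\vartheta^c_tz_t$.

Suppose $h_t|z_t|\le\frac23$, as is true at $t=0$. Then $|\frac14\vartheta z_t+w_t|\le\frac16$ throughout the interval, so $|z_{t+1}|\le\frac76$. Every surviving parameter satisfies $|y_{t+1}-\frac12\vartheta|\le\frac76-|z_{t+1}|$. Hence

$$h_{t+1}|z_{t+1}|\le|z_{t+1}|\min\{1,\tfrac73-2|z_{t+1}|\}\le\tfrac23.$$

By induction, $g_t\in\frac{35}{36}\mathbb Y$ for all $t$. The value of $y_0$ does not affect the dynamics, so the scaling used in Corollary 1 gives (R1) with a positive margin.

*No controller that meets them satisfies (R2).* Run such a controller with $\vartheta=0$ and $d_t\equiv0$. The data are consistent with every $\vartheta$, because $\zeta_t\triangleq|v_t|+\frac14|z_t|\le\frac9{10}$.

Suppose $g_t\to0$. For any $t$, the alternative next state $(0,w_t+1-\zeta_t)$ is also consistent with every $\vartheta$. Whatever input follows it, some choice of $\vartheta,d^2_{t+1}\in\{-1,1\}$ gives

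$$|z_{t+2}|\ge1+\tfrac14|w_t+1-\zeta_t|.$$

The right-hand side tends to $\frac54>\frac65$, which is a contradiction. This plant can therefore be kept within its constraints only by probing forever.

## 6 Conclusion

An adaptive tube MPC scheme has been built on a finite graph of polytopes labelled with parameter sets. For the constrained linear plants of Section 2, it is recursively feasible and exponentially ISS whenever any causal regulator with a positive margin exists, and it attains every decay factor above $\lambda^*$. It covers the feasible initial states of [1], for polytopic terminal sets, and removes the offset from the stability estimate. It also applies when no common gain or robust control invariant set exists.

Problems that are solvable only with zero margin are covered when Assumption 1 can be checked directly, but they are not characterized. Constructing small graphs, reducing the constant in (3), and extending the converse to output feedback remain open.
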